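\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Fl}{\mathfrak{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp Limits of Low-Precision Sampling via\\ Stochastic Gradient Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision arithmetic makes sampling cheaper, but it leaves an error that no step size or running time removes. We determine this error floor, up to a constant factor, for Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) and Stochastic Gradient Langevin Dynamics (SGLD) with full-precision gradient accumulators. Consider smooth, dissipative targets in dimension $d$ with spectral gap at least $\lambda$, where $\lambda\lesssim1/d$, and a quantization gap $e^{-d}\le\Delta\lesssim1/d$. The worst-case floor in $2$-Wasserstein distance is of order
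\[
\min\big\{\Delta\sqrt d/\lambda,\ \ \sqrt d\,(\Delta^2d/\lambda)^{1/4},\ \ \sqrt d\big\}.
\]
The lower bound uses a single target and holds at every iteration, for all step sizes below a standard threshold and all frictions above a constant. Hence momentum does not lower the floor in this range, and both samplers need $\Theta(d)$ bits \emph{per weight}, even when the smoothness and dissipativity rates are absolute constants. The lower bound extends to low-precision accumulators and to variance correction over exponentially long runs. Finally, evaluating the gradient at a different grid point lowers the floor to $\Theta(d\sqrt\Delta)$, which is optimal among all algorithms using gradients on the grid. With this change $O(\log d)$ bits suffice.
\end{abstract}

\section{Introduction}

Gradient-based samplers such as SGLD \citep{welling} and SGHMC \citep{chen} inject noise on purpose, so one may hope that they tolerate rounding. \citet{zhang} supported this hope for SGLD on strongly log-concave targets and introduced a variance-corrected (VC) quantizer. \citet{wang} extended the theory to SGHMC and to smooth, dissipative targets. Their non-log-concave bounds contain a term of order $\sqrt\Delta$, where $\Delta$ is the spacing of the grid, and they are better for SGHMC than for SGLD. Upper bounds alone cannot tell whether $\sqrt\Delta$ is the true rate, how large its prefactor must be, or whether momentum helps.

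Related work studies general inexact gradients. Upper bounds are known under strong log-concavity \citep{dalalyan,xiong} and under a log-Sobolev inequality \citep{yang}. Centered gradient noise contributes a bias that vanishes with the step size \citep{paulin}. On the negative side, \citet{caoscore} and \citet{gu} show that a gradient error which is small only on average can make sampling fail. Rounding is different, since its error is at most of order $\Delta\sqrt d$ at every point. We know of no earlier lower bound describing its effect on non-log-concave sampling.

\begin{table}[t]
\centering
\caption{Worst-case $2$-Wasserstein floor on smooth, dissipative targets. The function $\Fl$ is defined in \eqref{eq:floor}. The last column gives the fractional bits per weight for constant error on the whole class. Parameter ranges are stated in the theorems.}
\label{tab}
\medskip
\begin{tabular}{lcc}
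\toprule
 & Floor & Bits\\
\midrule
Full-precision gradient accumulators\\
\quad SGLD, SGHMC (Theorems~\ref{thm:lower} and \ref{thm:upper}) & $\Theta(\Fl(\Delta,\lambda))$ & $\Theta(d)$\\
\quad SGLD, SGHMC with radial queries (Theorem~\ref{thm:radial}) & $O(d\sqrt\Delta)$ & $O(\log d)$\\
\midrule
Low-precision gradient accumulators, up to time $e^{10d}$\\
\quad SGLD, SGHMC, VC SGLD, VC SGHMC (Theorem~\ref{thm:low}) & $\Omega(\Fl(\Delta,\lambda))$ & $\Omega(d)$\\
\midrule
Any algorithm using gradients on the grid (Theorem~\ref{thm:radial}) & $\Omega(d\sqrt\Delta)$ & $\Omega(\log d)$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions, collected in Table~\ref{tab}.
\begin{itemize}
\item We find the floor of SGHMC and SGLD with full-precision accumulators, jointly in $\Delta$, $d$ and the spectral gap $\lambda$. The rate $\sqrt\Delta$ is correct over a wide range, and there its prefactor is exactly of order $d^{3/4}\lambda^{-1/4}$.
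\item We construct a target on which all six samplers studied by \citet{wang} have error of order $\sqrt d$ although $\Delta=e^{-d}$. Up to a constant, this is the error of always returning the origin.
\item We show that the grid itself is not responsible. A different estimator, still using one low-precision gradient per step, attains the best possible floor that is uniform in the spectral gap.
\end{itemize}

Several ingredients have precedents. Exponentially long valleys appear in Nesterov's Chebyshev--Rosenbrock functions \citep{gurbuz}, and long self-avoiding curves on tori are used in analog coding \citep{vaish}. Hiding a perturbation between query points is the classical fooling-function method. Our mixing estimate adapts the relative entropy proof of the Mermin--Wagner theorem \citep{frohlich}. We compare trajectories by change of measure as in \citet{raginsky}, and our upper bound is an $L^2$ perturbation argument in the spirit of \citet{negrea}.

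\section{Preliminaries}

\subsection{Low-Precision Quantization}\label{sec:quant}

We use the fixed point model of \citet{wang}, without clipping. Representable vectors form the grid $\Delta\Z^d$, which has $\log_2(1/\Delta)$ fractional bits. The weight and gradient quantizers $Q_W$ and $Q_G$ round each coordinate independently to one of its two neighbors on the grid, preserving the mean.

The quantizer $Q^{vc}(\mu,v,\Delta)$ of \citet{zhang} is a grid-valued substitute for $\mathcal N(\mu,vI)$. We use two properties, both immediate from its definition. First, $Q^{vc}(\mu,v,\Delta)-\mu$ is a centered Gaussian vector with covariance at most $vI$, plus a vector whose coordinates are conditionally independent, centered and bounded by $2\Delta$. Second, like $Q_W$ and $Q_G$, it commutes in law with sign changes of coordinates.

\subsection{Low-Precision SGLD and SGHMC}

The target is $p^*\propto e^{-U}$ on $\R^d$. Given gradient estimates $g_k$, SGLD iterates
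\begin{equation}\label{eq:sgld}
x_{k+1}=x_k-\eta g_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,2\eta I).
\end{equation}
SGHMC has a friction $\gamma$ and an inverse mass $u$. With $\tau=\gamma\eta$ and $p=1-e^{-\tau}$, it iterates
\begin{equation}\label{eq:sghmc}
v_{k+1}=(1-p)v_k-u\gamma^{-1}p\,g_k+\xi^v_k,\qquad
x_{k+1}=x_k+\gamma^{-1}p\,v_k\pm u\gamma^{-2}(\tau-p)g_k+\xi^x_k .
\end{equation}
The noise is centered Gaussian and independent across coordinates, with
\[
\operatorname{Var}\xi^v=u(1-e^{-2\tau}),\quad
\operatorname{Var}\xi^x=u\gamma^{-2}(2\tau+4e^{-\tau}-e^{-2\tau}-3),\quad
\operatorname{Cov}(\xi^x,\xi^v)=u\gamma^{-1}p^2 .
\]
The sign in \eqref{eq:sghmc} is $-$ in \citet{cheng} and $+$ in \citet{wang}. Our results hold for both.

Let $\widetilde{\nabla U}$ be an unbiased estimate of $\nabla U$. Each method has three low-precision versions.
\begin{itemize}
\item \emph{Full-precision accumulators} (SGLDLP-F, SGHMCLP-F) use $g_k=Q_G(\widetilde{\nabla U}(Q_W(x_k)))$.
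\item \emph{Low-precision accumulators} (SGLDLP-L, SGHMCLP-L) use $g_k=Q_G(\widetilde{\nabla U}(x_k))$ and apply $Q_W$ to each right-hand side in \eqref{eq:sgld} or \eqref{eq:sghmc}.
\item \emph{Variance correction} (VC SGLDLP-L, VC SGHMCLP-L) uses the latter $g_k$ and replaces each right-hand side by $Q^{vc}$ applied to its mean and variance.
\end{itemize}
All chains start at $x_0=v_0=0$, and $p_K$ denotes the law of $x_K$.

\section{The Quantization Floor of Low-Precision SGHMC}

We work under the assumptions of \citet{wang}, with the smoothness constant scaled to one and the dissipativity offset proportional to $d$. Proofs are in the appendices.

\begin{assumption}[Smoothness]\label{a:smooth}
The gradient $\nabla U$ is $1$-Lipschitz.
\end{assumption}
\begin{assumption}[Dissipativity]\label{a:diss}
For all $x$, $\ip{\nabla U(x),x}\ge m_2|x|^2-b_0d$, where $m_2,b_0>0$.
\end{assumption}
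\begin{assumption}[Bounded variance]\label{a:var}
For some $\sigma\ge0$ and all $x$, $\E|\widetilde{\nabla U}(x)-\nabla U(x)|^2\le\sigma^2$.
\end{assumption}

\begin{definition}
Let $\U$ be the set of energy functions satisfying Assumptions~\ref{a:smooth} and \ref{a:diss}. Let $\U(\lambda)\subset\U$ consist of those with spectral gap at least $\lambda$, meaning that $\lambda\operatorname{Var}_{p^*}(f)\le\E_{p^*}|\nabla f|^2$ for all smooth $f$. Hyperparameters are \emph{admissible} if $\eta\le1$ for SGLD, and if $\gamma\eta\le1/8$ and $\gamma^2\ge u$ for SGHMC.
\end{definition}

The condition $\gamma\eta\le1/8$ is also assumed by \citet{wang}, and $\gamma^2\ge u$ holds in all their experiments. Our bounds are stated in terms of
\begin{equation}\label{eq:floor}
\Fl(\Delta,\lambda)=\min\Big\{\frac{\Delta\sqrt d}{\lambda},\ \sqrt d\,\Big(\frac{\Delta^2d}{\lambda}\Big)^{1/4},\ \sqrt d\Big\}.
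\end{equation}

\subsection{Full-Precision Gradient Accumulators}

Our main result is the following lower bound. It needs no minibatch noise.

\begin{theorem}\label{thm:lower}
There are absolute constants $m_2,b_0,c_0,d_0>0$ with the following property. Let $d\ge d_0$, $0<\lambda\le c_0/d$ and $e^{-d}\le\Delta\le c_0/d$. Then there is $U\in\U(\lambda)$ such that SGHMCLP-F and SGLDLP-F, run with $\widetilde{\nabla U}=\nabla U$ and any admissible hyperparameters, satisfy
\[
\W(p_K,p^*)\ge c_0\,\Fl(\Delta,\lambda)\qquad\text{for every }K\ge0 .
\]
\end{theorem}

The target is a closed valley, possibly of exponential length, coiled inside a ball of radius $O(\sqrt d)$. Its floor rises and falls with slope of order $\Delta\sqrt d$. The slope is a staircase that is flat at every grid point, so the sampler sees a level floor. The accumulated height is visible only far up the walls, where the sampler spends too little time to learn it.

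The bound is attained.

\begin{theorem}\label{thm:upper}
Let $0<\lambda\le1/d$, $\Delta\le1$ and $U\in\U(\lambda)$, and let Assumption~\ref{a:var} hold. Then SGLDLP-F, and SGHMCLP-F with any $u\le\gamma^2\le4u$, satisfy
\[
\inf_{\eta,K}\W(p_K,p^*)\le C\,\Fl(\Delta,\lambda).
\]
The infimum is over admissible $\eta$, and $C$ depends only on $m_2$ and $b_0$.
\end{theorem}

The floor therefore has three regimes. It is linear in $\Delta$ when $\Delta\le\sqrt d\,\lambda^{3/2}$. It is of order $d^{3/4}\lambda^{-1/4}\sqrt\Delta$ from there up to $\Delta=\sqrt{\lambda/d}$, and beyond that it is of order $\sqrt d$. The regimes are the same for SGHMC and SGLD. Taking the worst case over the spectral gap gives the number of bits.

\begin{corollary}\label{cor}
Take the constants and samplers of Theorem~\ref{thm:lower}, and $d\ge d_0$. For every $\Delta\in[e^{-d},c_0/d]$, some $U\in\U$ gives $\W(p_K,p^*)\ge c_0\sqrt d$ for all admissible hyperparameters and all $K$. Conversely, there is an absolute constant $C$ such that, if $\epsilon\le1$ and $\Delta\le\epsilon e^{-Cd}$, both samplers can reach error $\epsilon$ on every $U\in\U$.
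\end{corollary}

Theorem~1 of \citet{wang} displays a quantization term of order $(\Delta^2d)^{1/4}\sqrt{\log(1/\epsilon)}$ for small $\Delta$. Its proof also carries the factor $\sqrt{K\eta}$, which depends on the contraction rate of the dynamics. Corollary~\ref{cor} shows that some such dependence is necessary. No bound of the form $\mathrm{poly}(d)\,\Delta^\alpha$ holds on $\U$, for any fixed $\alpha>0$.

Lowering the friction by a polynomial factor does not avoid this conclusion. For $a\in(0,1]$, the first part of Corollary~\ref{cor} holds for all $\gamma^2\ge au$ if $m_2$ is replaced by $am_2$ and $\Delta\le c_0a/d$ (Appendix~\ref{sec:cor}).

\subsection{Low-Precision Gradient Accumulators and Variance Correction}

The same target defeats the other four samplers.

\begin{theorem}\label{thm:low}
In the setting of Theorem~\ref{thm:lower}, and for the same $U$, the bound $\W(p_K,p^*)\ge c_0\Fl(\Delta,\lambda)$ holds for
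\begin{itemize}
\item SGLDLP-L and VC SGLDLP-L, whenever $\Delta^2\le\eta$ and $K\eta\le e^{10d}$;
\item SGHMCLP-L and VC SGHMCLP-L, whenever $\Delta^2\le u\eta\min\{\gamma,\gamma^{-1}\}$ and $K\eta u/\gamma\le e^{10d}$.
\end{itemize}
\end{theorem}

For fixed $\gamma$ and $u$, the first condition excludes only step sizes $\eta\lesssim\Delta^2$. The second allows runs far longer than the inverse spectral gap of the target, which is $O(e^{2d})$. Variance correction cannot help here, because the gradients that the chain sees carry no trace of the slope.

\subsection{Radial Queries}

The mean of the rounded gradient, $F(x)=\E\nabla U(Q_W(x))$, is uniformly close to $\nabla U$, but it is not itself a gradient. Its line integrals depend on the path, and the sampler in effect integrates it along the whole valley. The remedy is to integrate along short paths. Draw independent $t\sim\mathrm{Unif}[0,1]$ and $\zeta\sim\mathcal N(0,I)$, and set
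\begin{equation}\label{eq:radial}
g_k=\frac{\zeta}{\Delta}\,\Big\langle Q_G\big(\widetilde{\nabla U}(Q_W(t\bar x))\big),\ \bar x\Big\rangle,\qquad \bar x=x_k+\Delta\zeta .
\end{equation}
This combines a radial line integral with the Gaussian smoothing estimator of derivative-free optimization \citep{nesterov}. It uses one low-precision gradient, and its mean is exactly a gradient field.

\begin{theorem}\label{thm:radial}
\begin{enumerate}
\item[(a)] Let $U\in\U$ and $\Delta\le1/d$, and let Assumption~\ref{a:var} hold. Run \eqref{eq:sgld} or \eqref{eq:sghmc} with the estimator \eqref{eq:radial}, and project $x_K$ onto a ball centered at the origin. For suitable $\eta$, $K$ and radius, the output is within $Cd\sqrt\Delta$ of $p^*$ in $\W$, where $C$ depends only on $m_2$ and $b_0$.
\item[(b)] There are absolute constants $m_2,b_0,c,d_0>0$ such that, for $d\ge d_0$ and $e^{-d}\le\Delta\le1/d$, every algorithm that accesses $U$ only through $\nabla U$ on $\Delta\Z^d$ has error at least $c\,d\sqrt\Delta$ on some $U\in\U$.
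\end{enumerate}
\end{theorem}

Decreasing $m_2$ or increasing $b_0$ only enlarges $\U$, so all our results hold for one common class. On this class, changing the gradient estimator reduces the required precision from $\Theta(d)$ bits to $\Theta(\log d)$ bits.

\section{Conclusion}

We determined the quantization floor of SGHMC and SGLD with full-precision accumulators on non-log-concave targets. It is the same for both methods and forces a number of bits linear in the dimension, while radial queries need only a logarithmic number.

These are worst-case results with large, unoptimized constants. The hard target oscillates at the scale of the grid, so a Lipschitz Hessian may allow a smaller floor. Our upper bounds concern accuracy rather than iteration counts, and the estimator \eqref{eq:radial} has a large variance. We leave open the sharp floor as $\gamma^2/u\to0$, and whether the time limit in Theorem~\ref{thm:low} can be removed.

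\appendix

\section{The Hard Target}\label{sec:target}

We fix constants in the following order: $q=1200^8$, a large $C_0$, a small $\omega$, and finally $c_0$ and $d_0$. In all proofs concerning the hard target, $c$ and $C$ denote positive absolute constants that \emph{do not depend on $C_0$ or $\omega$}. Put
\[
r=\sqrt{C_0d},\qquad R=400\,qr,\qquad s=\sqrt\omega .
\]
Under the hypotheses of Theorem~\ref{thm:lower},
\begin{equation}\label{eq:standing}
s^2\le\omega,\qquad s^2u/\gamma^2\le\omega,\qquad \Delta^2d\le s^4 .
\end{equation}
All lemmas are proved in Appendix~\ref{sec:tech}.

\paragraph{The valley.}
For an integer $N$ let $n=\lfloor\frac43\log_qN\rfloor$, and identify $\C^n$ with $\R^{2n}$. Given integers $a_1,\dots,a_n\in[N,2N)$, define
\[
O_\theta=\operatorname{diag}(e^{ia_1\theta},\dots,e^{ia_n\theta}),\qquad
\Gamma(\theta)=\tfrac{R}{\sqrt n}\,O_\theta(1,\dots,1)^\top,\qquad\theta\in\R/2\pi\Z .
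\]
This closed curve has constant speed $L\in[RN,2RN]$. Let $\rho(z)$ be the distance from $z$ to the curve.

\begin{lemma}\label{lem:curve}
For $N$ above an absolute constant $N_0$, the $a_j$ can be chosen so that
\[
(\theta,y)\mapsto z=O_\theta(\Gamma(0)+y),\qquad y\perp\Gamma'(0),\quad|y|<10r,
\]
is a diffeomorphism onto $\{\rho<10r\}$, with $\rho(z)=|y|$ and Jacobian in $[L/2,2L]$. On this set the angle $\theta(z)$ satisfies
\[
|\nabla\theta|\le2/L,\qquad\|\nabla\theta\|_\infty\le4/(L\sqrt n),\qquad\|\nabla^2\theta\|\le20/(RL),
\]
where $\|\cdot\|_\infty$ is the largest absolute value of a real coordinate.
\end{lemma}

Let $f(0)=0$ and $f'(t)=\min\{t,(8r-t)_+\}$. Thus $f(t)=t^2/2$ for $t\le4r$, and $f(t)=16r^2$ for $t\ge8r$. Define
\[
V(z)=f(\rho(z))+\tfrac12(|z|-2R)_+^2 .
\]
The first term has gradient $\min\{1,(8r/\rho-1)_+\}\,(z-\Gamma(\theta(z)))$ on $\{\rho<10r\}$, and zero gradient elsewhere. So $\nabla V$ is $C$-Lipschitz. The function $V$ is invariant under every $O_\theta$ and under complex conjugation. Directly from the definition,
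\begin{equation}\label{eq:PL}
|\nabla V|^2\ge V\ \text{ on }\{V\le8r^2\},\qquad|\nabla V|^2\ge V-16r^2\ \text{ everywhere}.
\end{equation}

\begin{lemma}\label{lem:gap}
If $N_0\le N\le e^d$, the probability measure proportional to $e^{-V}$ has spectral gap at least $1/(C_1L^2)$, for an absolute constant $C_1\ge1$.
\end{lemma}

We now fix the length of the valley and the height $\delta$ of the hidden slope:
\begin{equation}\label{eq:choice}
L_*=\min\Big\{\frac{s}{3\sqrt{C_1\lambda}},\ \frac1{\Delta\sqrt d}\Big\},\qquad N=\Big\lfloor\frac{L_*}{2R}\Big\rfloor,\qquad\delta=\Delta L\sqrt d .
\end{equation}
For small $c_0$ we have $N_0\le N\le e^d$, $\ L_*/4\le L\le L_*\le e^d$, $\ e^{-d}\le\delta\le1$ and $2n\le d$.

\paragraph{Embedding and symmetries.}
Choose $2n$ disjoint blocks of $\lfloor d/2n\rfloor$ coordinates of $\R^d$. Let $B:\R^d\to\R^{2n}$ be the matrix whose rows are their indicator vectors, normalized to unit length. Put
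\[
z(x)=\Gamma(0)+Bx,\qquad U_0(x)=V(z(x))+\tfrac12|x-B^\top Bx|^2 .
\]
We write $\rho(x)$ and $\theta(x)$ for $\rho(z(x))$ and $\theta(z(x))$. The entries of $B$ are at most $\sqrt{4n/d}$, so $\|\nabla_x\theta\|_\infty\le8/(L\sqrt d)$.

Two commuting isometric involutions preserve $U_0$. The \emph{half-turn} $\mathsf T$ maps $z$ to $O_\pi z$ and fixes the component of $x$ in $\ker B$. The \emph{reflection} $\mathsf S$ changes the signs of the coordinates in the $n$ blocks representing imaginary parts. It maps $z$ to $\bar z$ and fixes the origin.

\paragraph{The hidden slope.}
Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $\chi(x)=\chi_0(\rho(x)/r)$. Define the staircase map $\Sigma$ by
\[
\Sigma(x)_i=x_i-\frac{s\Delta}{2\pi}\sin\frac{2\pi x_i}{s\Delta}.
\]
It moves points by at most $1$. On $s\Delta\Z^d$ it equals the identity and has zero derivative. The hard energy function $U$ is given by
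\[
H(x)=-\delta\,\chi(x)\sin\theta(\Sigma(x)),\qquad U_1=U_0+H,\qquad U(x)=U_1(sx).
\]
Here $H=0$ wherever $\chi=0$. We detect the slope with the test function $\varphi=\chi\sin\theta$, which is odd under both $\mathsf T$ and $\mathsf S$. Let $\pi_0\propto e^{-U_0}$ and $\pi_1\propto e^{-U_1}$ be probability measures.

\begin{lemma}\label{lem:target}
\begin{enumerate}
\item[(a)] $U\in\U(\lambda)$, with $m_2=s^2/2$ and $b_0=CC_0$.
\item[(b)] For $x\in s\Delta\Z^d$, $\ |\nabla H(x)|\le C\delta r^{-1}\mathbf 1\{r\le\rho(x)\le2r\}$.
\item[(c)] Every probability measure $\mu$ with $|\mu(\varphi)|\le\delta/20$ satisfies $\W(\mu,\pi_1)\ge c\min\{\delta L,r\sqrt\delta\}$.
\end{enumerate}
\end{lemma}

If the first term attains the minimum in \eqref{eq:choice}, then $\delta L\ge cs^2\Delta\sqrt d/\lambda$ and $r\sqrt\delta\ge c\sqrt{sd}\,(\Delta^2d/\lambda)^{1/4}$. Otherwise $\delta\ge1/4$, and both quantities are at least $\sqrt d/4$. Undoing the scaling by $s\le1$ only increases distances. So Theorems~\ref{thm:lower} and \ref{thm:low} follow once we show that
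\begin{equation}\label{eq:goal}
|\E\varphi(sx_K)|\le\delta/20 .
\end{equation}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:main}

\paragraph{Rescaling.}
Multiply $x_k$ and $v_k$ by $s$, divide $g_k$ by $s$, and keep the same names. The sampler now runs on $U_1$, with weight gap $s\Delta$ and gradient gap $\Delta/s$. For SGHMC, $u$ becomes $s^2u$, and we put $\kappa=s^2u/\gamma^2$ and $h=\kappa\tau$. For SGLD, $\eta$ becomes $h=s^2\eta$, and we put $v_k=0$ and $p=1$. In both cases \eqref{eq:standing} gives
\[
h\le\omega,\qquad h\le2\omega p .
\]
Let $z_k=z(x_k)$, $w_k=Bv_k/\gamma$ and $y_k=z_k+w_k$. For SGHMC,
\begin{equation}\label{eq:zw}
z_{k+1}=z_k+pw_k\pm\kappa(\tau-p)Bg_k+\text{noise},\qquad w_{k+1}=(1-p)w_k-\kappa pBg_k+\text{noise}.
\end{equation}
The Gaussian vector $(\xi^x_k/\tau,\xi^v_k/\gamma)$ has covariance $hM_\tau\otimes I$, where the $2\times2$ matrix $M_\tau$ depends only on $\tau$. It is positive definite, continuous in $\tau$, and tends to $\left(\begin{smallmatrix}2/3&1\\1&2\end{smallmatrix}\right)$ as $\tau\to0$. Hence
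\begin{equation}\label{eq:cov}
cI\preceq M_\tau\preceq CI\qquad(0<\tau\le1/8).
\end{equation}

Write $g_k-\nabla U_0(x_k)=e_k+e_k'$, where $e'_k$ is the centered error of $Q_G$. Let $A_k$ be the event $\{r-1\le\rho(z_k)\le2r+1\}$. By Lemma~\ref{lem:target}(b) and \eqref{eq:standing}, all six samplers satisfy
\begin{equation}\label{eq:err}
|e_k|\le C\sqrt\omega\,\Delta\sqrt d+C\delta r^{-1}\mathbf 1_{A_k},\qquad|e_k'|\le\Delta\sqrt d/s,\qquad|e_k|+|e_k'|\le1 .
\end{equation}

The \emph{reference chain} is \eqref{eq:sgld} or \eqref{eq:sghmc} in these units, with $g_k=\nabla U_0(x_k)$ and no rounding. Call its kernel $P$. We let $\mathsf T$ and $\mathsf S$ act on velocities by their linear parts and on measures by pushforward. Both commute with $P$. We write $\E_k$ for conditional expectation given the past up to step $k$, and $\|\cdot\|$ for the total mass of the absolute value of a signed measure.

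\paragraph{Three estimates.}
For $\alpha\in\{1,300\}$ define the Lyapunov function $\Psi^{(\alpha)}_k=V(y_k)+\alpha|w_k|^2$.

\begin{lemma}\label{lem:drift}
There are absolute constants $\beta,C_2>0$ such that the reference chain, and the samplers of Theorems~\ref{thm:lower} and \ref{thm:low}, satisfy
\[
\E_k\,e^{\beta\Psi^{(\alpha)}_{k+1}}\le e^{\beta\Psi^{(\alpha)}_k}\exp\Big\{\beta h\Big(C_2d-\tfrac18|\nabla V(y_k)|^2-\tfrac\alpha8|w_k|^2\Big)\Big\}.
\]
\end{lemma}

Call a state \emph{good} if $\Psi^{(300)}\le18r^2$. The set of good states is invariant under $\mathsf T$ and $\mathsf S$.

\begin{lemma}\label{lem:occ}
For these chains, $\E\Psi_k^{(300)}\le18r^2$ for all $k$ whenever the initial state is good. When they start at the origin, the following hold for all $k\ge0$.
\begin{enumerate}
\item[(a)] The state at step $k$ is good with probability at least $1-e^{-15d}$.
\item[(b)] $\PP\big(\max_{i\le k}\Psi_i^{(1)}\ge r^2/8\big)\le(1+kh)e^{-15d}$.
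\item[(c)] If $Jh\le e^{3d}$, then $h\sum_{i=k}^{k+J-1}\PP(A_i)\le C\omega r^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:turn}
There is an absolute constant $C_3$ such that, with $J=\lceil C_3L^2/h\rceil$, every good state $\mathbf x$ satisfies $\|P^J(\mathbf x,\cdot)-\mathsf TP^J(\mathbf x,\cdot)\|\le1$.
\end{lemma}

We fix this $J$. Note that $Jh\le CL^2\le e^{3d}$.

\paragraph{Comparison over $J$ steps.}
Let $\mu_k$ be the law of the state of SGHMCLP-F or SGLDLP-F. Given the current state, one reference step is Gaussian. Apply the affine map that turns it into $\mathcal N(0,I)$. The sampler's step becomes a mixture of laws $\mathcal N(X,I)$, where $X$ is a linear function of $e_k+e_k'$. By \eqref{eq:cov} and $\tau-p\le\tau^2/2$, this linear map has norm at most $C\sqrt h$, so $|X|\le1$.

Let $X'$ be a conditionally independent copy of $X$. The $\chi^2$ divergence of the mixture from $\mathcal N(0,I)$ equals $\E_ke^{\ip{X,X'}}-1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, the one-step relative entropy is therefore at most
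\[
|\E_kX|^2+\E_k|X|^4\le Ch\,\E_k|e_k|^2+Ch^2\Delta^4d^2/s^4\le Ch\big(\omega\Delta^2d+\delta^2r^{-2}\mathbf 1_{A_k}\big).
\]
Here we used $\E_ke_k'=0$, \eqref{eq:err} and \eqref{eq:standing}. By the chain rule and Lemma~\ref{lem:occ}(c), any $j\le J$ consecutive steps contribute relative entropy at most $C\omega\Delta^2dL^2+C\omega\delta^2\le C\omega\delta^2$. Pinsker's inequality gives
\begin{equation}\label{eq:window}
\|\mu_{k+j}-\mu_kP^j\|\le C\sqrt\omega\,\delta\qquad(k\ge0,\ 0\le j\le J).
\end{equation}

\paragraph{The odd part stays small.}
Let $\Pi=\frac14(I-\mathsf T)(I-\mathsf S)$. This operator on signed measures commutes with $P$ and does not increase $\|\cdot\|$. Also $\Pi\mu_0=0$, because $\mathsf S$ fixes the origin. So \eqref{eq:window} gives $\|\Pi\mu_k\|\le C\sqrt\omega\,\delta$ for $k\le J$.

For general $k$, the measure $\nu=\Pi\mu_k$ satisfies $\mathsf T\nu=-\nu$. Hence $\mathsf T(\nu P^J)=-\nu P^J$, and
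\[
\nu P^J=\frac12\int\big(P^J(\mathbf x,\cdot)-\mathsf TP^J(\mathbf x,\cdot)\big)\,\nu(d\mathbf x).
\]
By Lemma~\ref{lem:occ}(a), $|\nu|$ gives mass at most $e^{-15d}$ to the states that are not good. Lemma~\ref{lem:turn} and \eqref{eq:window} now yield
\[
\|\Pi\mu_{k+J}\|\le\tfrac12\|\Pi\mu_k\|+e^{-15d}+C\sqrt\omega\,\delta .
\]
Therefore $\|\Pi\mu_K\|\le C\sqrt\omega\,\delta+2e^{-15d}\le\delta/20$ for every $K$. Since $\varphi$ is odd under both symmetries, $\mu_K(\varphi)=(\Pi\mu_K)(\varphi)$. As $|\varphi|\le1$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Here constants may depend on $m_2$ and $b_0$. For SGHMC, rescale time and velocity so that $u=1$ and $\gamma\in[1,2]$. Put $\varepsilon=\Delta\sqrt d$.

\paragraph{Reduction to a diffusion.}
The field $F(x)=\E\nabla U(Q_W(x))$ is the multilinear interpolant of $\nabla U$ on the grid. It is globally Lipschitz, and $|F-\nabla U|\le\varepsilon$. The errors $g_k-F(x_k)$ are martingale differences with bounded variance. Over a fixed time $t=K\eta$, their sum weighted by $\eta$ thus has mean square $O(\eta)$. By synchronous coupling and Gr\"onwall's inequality, $p_K$ converges in $\W$, as $\eta=t/K\to0$, to the position at time $t$ of
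\[
dx=-F(x)\,dt+\sqrt2\,d\mathbf B_t\qquad\text{or}\qquad dx=v\,dt,\quad dv=-(\gamma v+F(x))\,dt+\sqrt{2\gamma}\,d\mathbf B_t .
\]
Call this semigroup $\widetilde P_t$. It suffices to bound its error at some time $t$.

Let $P_t$ be the semigroup with $\nabla U$ in place of $F$, and $\pi$ its invariant law, whose position marginal is $p^*$. We may assume that $U$ is smooth. Indeed, convolving $U$ with a narrow Gaussian, while keeping $F$ fixed, changes $U$ and $\nabla U$ by uniformly small amounts. This costs at most a factor $2$ in $\varepsilon,\lambda,m_2,b_0$ and moves $p^*$ arbitrarily little in $\W$.

\paragraph{Moments.}
By Assumption~\ref{a:diss} a minimizer of $U$ has norm at most $C\sqrt d$, so $U-\min U\le|x|^2+Cd$. In the overdamped case let $\mathcal E=|x|^2$. In the underdamped case let $\mathcal E=U-\min U+\frac14|v|^2+\frac14|v+\gamma x|^2$, for which the generator $\widetilde{\mathcal L}$ of $\widetilde P_t$ gives
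\[
\widetilde{\mathcal L}\mathcal E=\ip{\nabla U-F,v}-\tfrac\gamma2|v|^2-\tfrac\gamma2\ip{F,x}+\gamma d .
\]
In both cases $\widetilde{\mathcal L}\mathcal E\le Cd-c\mathcal E$, and the squared gradient of $\mathcal E$ in the noisy variable is at most $C\mathcal E$. Hence $\widetilde{\mathcal L}\mathcal E^2\le Cd^2-c\mathcal E^2$. So $\E|x_t|^4\le Cd^2$ for all $t$ whenever $\E\mathcal E^2\le Cd^2$ initially. For the target, integration by parts gives
\begin{equation}\label{eq:mom}
m_2\,\E_{p^*}|x|^{2j+2}\le(b_0d+d+2j)\,\E_{p^*}|x|^{2j}\qquad(j\ge0).
\end{equation}
In particular the error is always at most $C\sqrt d$. If $\varepsilon^2\ge c\lambda$, then $\Fl\ge c'\sqrt d$ because $\lambda\le1/d$, and we are done. Assume from now on that $\varepsilon^2\le c\lambda$ for a small $c$.

\paragraph{An $L^2$ recursion.}
Theorem~1 of \citet{clw} implies the following. If $U\in C^2$ grows quadratically, $\|\nabla^2U\|\le1$, $\gamma\in[1,2]$, and the spectral gap is at least $\lambda$ with $\lambda\le1$, then
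\[
\|P_tf\|_{L^2(\pi)}\le Ce^{-c\lambda t}\|f\|_{L^2(\pi)}\qquad\text{whenever }\pi(f)=0,
\]
with absolute constants. In the overdamped case this is the standard consequence of the spectral gap. Choose $T=C/\lambda$ so that the factor is at most $1/4$.

Let $Z$ be the Girsanov density between the two diffusions on $[0,T]$. From every starting point, $\E(Z-1)^2\le e^{C\varepsilon^2T}-1=:\varsigma^2$, and $\varsigma\le C\varepsilon/\sqrt\lambda\le1/4$. By Cauchy--Schwarz, $|\widetilde P_Tf-P_Tf|\le\varsigma\,(P_Tf^2)^{1/2}$. So $\widetilde P_T-P_T$ has norm at most $\varsigma$ on $L^2(\pi)$.

Write $D(\mu)=\|d\mu/d\pi-1\|_{L^2(\pi)}$. For $f$ with mean zero and norm one,
\[
(\mu\widetilde P_T)(f)=(\mu-\pi)(P_Tf)+\mu(\widetilde P_Tf-P_Tf)\le\tfrac14D(\mu)+\varsigma\,(1+D(\mu)).
\]
Thus $D(\mu\widetilde P_T)\le\frac12D(\mu)+\varsigma$, and $\limsup_jD(\mu\widetilde P_{jT})\le2\varsigma$ whenever $D(\mu)<\infty$.

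\paragraph{Conclusion.}
We use two transport inequalities:
\begin{equation}\label{eq:transport}
\W^2(\mu,p^*)\le\frac2\lambda\Big\|\frac{d\mu}{dp^*}-1\Big\|_{L^2(p^*)}^2,\qquad\W^2(\mu,\nu)\le2\int|x|^2\,d|\mu-\nu| .
\end{equation}
The first holds when $p^*$ has spectral gap at least $\lambda$ \citep{liu}. The second holds for all probability measures \citep[Theorem~6.15]{villani}. Taking marginals does not increase $D$. So by \eqref{eq:mom} and Cauchy--Schwarz, the position marginal of $\mu\widetilde P_{jT}$ is eventually within
\[
C\min\{\varsigma/\sqrt\lambda,\sqrt{d\varsigma}\}\le C\,\Fl(\Delta,\lambda)
\]
of $p^*$.

Finally, the law at time $1$ started from the origin is absolutely continuous. By restricting and normalizing it, we obtain $\mu$ with $D(\mu)<\infty$ and $\mu(\mathcal E^2)\le Cd^2$, at an arbitrarily small total variation distance $\iota$. The semigroup does not increase this distance. By the fourth-moment bound and \eqref{eq:transport}, the replacement changes the error by at most $C\sqrt d\,\iota^{1/4}$ at all later times. Let $\iota\to0$. \qed

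\subsection{Proof of Corollary~\ref{cor}}\label{sec:cor}

For the first claim, apply Theorem~\ref{thm:lower} with $\lambda=\Delta^2d$, for which $\Fl=\sqrt d$.

For the second, move the origin to a minimizer of $U$ and subtract $\min U$. Assumption~\ref{a:diss} still holds, with other absolute constants. For such functions, the spectral gap estimate of \citet[Appendix~B]{raginsky} gives a gap of at least $e^{-Cd}$. Now apply Theorem~\ref{thm:upper} to the original $U$ with $\lambda=e^{-Cd}$.

For the variant with $\gamma^2\ge au$, take $s=\sqrt{a\omega}$, and take $\lambda$ so small that $L_*=1/(\Delta\sqrt d)$. If $\Delta\le c_0a/d$, then \eqref{eq:standing} holds. This is the only property of $s$ used to prove Lemma~\ref{lem:target} and \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Use the units of Appendix~\ref{sec:main}, so that $Kh\le e^{10d}$. While $\Psi^{(1)}_k<r^2/8$, we have $\rho(y_k)<r/2$ and $|w_k|<r/2$. Then $\rho(z_k)<r$, and $\nabla U_1(x_k)=\nabla U_0(x_k)$ by Lemma~\ref{lem:target}(b).

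Run the same low-precision sampler on $U_0$ with the same randomness. By Lemma~\ref{lem:occ}(b), the two runs agree up to step $K$ except with probability $2e^{-5d}$. The map $\mathsf S$ is a sign change of coordinates, so it commutes in law with all the quantizers. It also preserves $U_0$ and the origin. The run on $U_0$ therefore has an $\mathsf S$-invariant law, under which $\varphi$ has mean zero. For the run on $U_1$ we get $|\E\varphi(x_K)|\le4e^{-5d}\le\delta/20$, which is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:radial}}

\paragraph{Part (a).}
With $F$ as in Appendix~\ref{sec:upper}, let $\Phi(x)=\int_0^1\ip{F(tx),x}\,dt$ and $\bar U(x)=\E\Phi(x+\Delta\zeta)$. The mean of \eqref{eq:radial} at $x_k=x$ is $\E[\zeta\,\Phi(x+\Delta\zeta)]/\Delta=\nabla\bar U(x)$. We have $|\Phi(x)-U(x)+U(0)|\le\Delta\sqrt d\,|x|$ and $|\E U(x+\Delta\zeta)-U(x)|\le\Delta^2d/2$. So $E=\bar U-U+U(0)$ satisfies
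\[
|E(x)|\le2\Delta d\,\big(1+|x|/\sqrt d\big).
\]
By \eqref{eq:mom}, $\E_{p^*}e^{c|x|^2/d}\le C$. Since $\Delta d\le1$, it follows that $\|e^{-E}-1\|_{L^2(p^*)}\le C\Delta d$ and $\E_{p^*}e^{-E}\ge c$. Thus the law $\bar p\propto e^{-\bar U}$ has $\|d\bar p/dp^*-1\|_{L^2(p^*)}\le C\Delta d$. The second inequality in \eqref{eq:transport} gives $\W^2(\bar p,p^*)\le C\Delta d^2$.

The function $\bar U$ is smooth, and its gradient has linear growth because $F$ is Lipschitz. Its overdamped and underdamped Langevin diffusions are therefore nonexplosive, strong Feller and irreducible, with invariant position law $\bar p$. By Doob's theorem they converge in total variation from the origin. The estimator \eqref{eq:radial} has locally bounded variance. So the argument of Appendix~\ref{sec:upper}, stopped on leaving a large ball, shows that the chain converges in law to the diffusion at each fixed time as $\eta\to0$.

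After projection onto a ball, both convergences hold in $\W$. Let $\eta\to0$, then the time tend to infinity, and then the radius tend to infinity. The output law tends to $\bar p$ in $\W$.

\paragraph{Part (b).}
Let $\mathbf e=(1,\dots,1)/\sqrt d$, $t=\ip{\mathbf e,x}$ and $a=4\sqrt d$. Let $f_0(t)=a^2/2-t^2/4$ for $|t|\le a$, and $f_0(t)=(|t|-2a)^2/4$ otherwise. Define
\[
U_\pm(x)=\tfrac14|x-t\mathbf e|^2+f_0(t)\mp E(x),\qquad E(x)=\frac\Delta{4\pi}\sum_i\Big(x_i-\frac\Delta{2\pi}\sin\frac{2\pi x_i}\Delta\Big).
\]
Both functions are $1$-smooth, and $\nabla U_\pm(x)=x/2+O(\sqrt d)$. So they lie in $\U$ for $m_2=1/4$ and an absolute $b_0$. Their gradients agree on $\Delta\Z^d$.

Let $\PP_0$ be the Gibbs law without the term $E$, and $p_\pm$ the two targets. The function $E$ is odd and lies within $\Delta^2d$ of $\Delta\sqrt d\,t/(4\pi)$. Hence $\E_0e^{E}=\E_0e^{-E}\in[1,C]$, and
\[
p_+(t\ge a)-p_-(t\ge a)\ge c\,\E_0[\sinh E;\ t\ge a]\ge c\Delta d,\qquad p_-(|t|<a)\le Cae^{-4d}.
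\]
Every coupling of $p_+$ and $p_-$ must therefore move mass at least $c\Delta d$ from $\{t\ge a\}$ to $\{t\le-a\}$. So $\W(p_+,p_-)\ge c\,d\sqrt\Delta$. The algorithm has the same output law on both inputs, and the triangle inequality completes the proof. \qed

\section{Technical Proofs}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:curve}}

\paragraph{Choice of frequencies.}
For large $N$ we have $q^{3n/4}\le N\le q^{7n/8}$. Let $I=[\frac1{4N},\frac12]$ and $G(t)=(\frac1n\sum_j\sin^2\pi a_jt)^{1/2}$. We first find frequencies with $G\ge1/(20q)$ on $I$.

Draw the $a_j$ independently and uniformly from the integers in $[N,2N)$. Let $\psi(t)=e^{-q^2\sin^2\pi t}$ and $D(t)=\E e^{2\pi ia_1t}$. Writing $\|t\|$ for the distance from $t$ to $\Z$,
\[
|D(t)|=\frac{|\sin\pi Nt|}{N|\sin\pi t|}\le\frac1{2N\|t\|}.
\]
The function $|D|$ decreases on $[0,1/N]$, so on $I$ it is at most $\sin(\pi/4)/(2\sin(\pi/8))<0.93$. Hence $\E\sin^2\pi a_1t\ge0.035$ on $I$. By convexity $\psi(t)\le1-(1-e^{-q^2})\sin^2\pi t$, so $\E\psi(a_1t)\le e^{-0.03}$ on $I$.

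For most $t$ a much better bound holds. We have $\psi(t)=\E e^{2\pi iYt}$, where $Y$ is the difference of two independent Poisson variables of mean $q^2/4$. Moreover $\PP(Y=0)=\int_0^1\psi\le\int_\R e^{-4q^2t^2}dt\le1/q$, and $\PP(|Y|>q^2)\le1/(2q^2)$ by Chebyshev's inequality. Outside a set of $t\in I$ of measure at most $2q^3/N$, we have $\|kt\|\ge q/N$ for all $1\le k\le q^2$. For those $t$,
\[
\E\psi(a_1t)=\E D(Yt)\le\frac1q+\frac1{2q^2}+\frac1{2q}\le\frac2q .
\]
Also $N(2/q)^n\le600^{-n}$. So some choice of frequencies satisfies
\[
\int_Ie^{-q^2nG(t)^2}dt=\int_I\prod_j\psi(a_jt)\,dt\le(2/q)^n+\frac{2q^3}Ne^{-0.03n}\le\frac{3q^3}Ne^{-0.03n}.
\]
The function $G$ is $2\pi N$-Lipschitz. If it were below $1/(20q)$ somewhere in $I$, it would be below $1/(10q)$ on a subinterval of length $1/(40\pi qN)$. The integral would then be at least $e^{-0.01n}/(40\pi qN)$, a contradiction for large $n$.

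\paragraph{Geometry.}
We have $|\Gamma(\theta+\theta')-\Gamma(\theta')|=2R\,G(\theta/2\pi)$. This is at least $R/(10q)=40r$ when $\pi/(2N)\le|\theta|\le\pi$. It is at least $\frac2\pi L|\theta|$ when $|\theta|\le\pi/(2N)$. Also $|\Gamma''|\le2L^2/R$ and $|\Gamma'''|\le4L^3/R^2$.

Suppose that two points of the curve are within $10r$ of $z$. They are then joined by an arc of length at most $10\pi r$, on which $|z-\Gamma|\le42r$. On this arc the second derivative of $\frac12|z-\Gamma(\theta)|^2$ is
\[
\Lambda=L^2-\ip{z-\Gamma,\Gamma''}\in[L^2/2,\,2L^2].
\]
So when $\rho(z)<10r$, exactly one $\theta$ satisfies $|z-\Gamma(\theta)|<10r$ and $z-\Gamma(\theta)\perp\Gamma'(\theta)$. This proves that the map is a bijection and that $\rho=|y|$. Its Jacobian is the component of $\partial_\theta z$ along $\Gamma'(\theta)/L$, which is $\Lambda/L$.

Implicit differentiation gives $\nabla\theta=\Gamma'(\theta)/\Lambda$. Each coordinate of $\Gamma'$ is at most $2L/\sqrt n$, so the first two bounds follow. Finally $\ip{\Gamma',\Gamma''}=0$, so $|\nabla\Lambda|\le|\Gamma''|+10r|\Gamma'''||\nabla\theta|\le3L^2/R$. Thus
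\[
\|\nabla^2\theta\|\le|\Gamma''||\nabla\theta|/\Lambda+L|\nabla\Lambda|/\Lambda^2\le20/(RL).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $g$ be smooth and put $\mathcal D=\int|\nabla g|^2e^{-V}$. We find a number $\bar g$ with $\int(g-\bar g)^2e^{-V}\le CL^2\mathcal D$.

\paragraph{Inside the valley.}
Consider the measure $\mu(dy)=e^{-f(|y|)}\mathbf 1\{|y|<8r\}\,dy$ on $\R^{2n-1}$. Its density is radially nonincreasing. So for $t\in[\frac12,1]$, its image under $y\mapsto ty$ is at most $4^n\mu$. On the ball $\{|y|<4r\}$ it is a standard Gaussian restricted to a convex set, which has spectral gap at least $1$. For a smooth $\psi$ with mean $\bar\psi$ on this ball,
\[
\int(\psi-\bar\psi)^2d\mu\le2\int\big(\psi(y)-\psi(y/2)\big)^2d\mu+2\int\big(\psi(y/2)-\bar\psi\big)^2d\mu\le C4^nr^2\int|\nabla\psi|^2d\mu .
\]
Tensorize this with the Poincar\'e inequality on the circle, and use the coordinates of Lemma~\ref{lem:curve}. The Jacobian varies by a factor of at most $4$, and $|\partial_\theta z|\le L+20Nr\le2L$. Since $4^nr^2\le L^2$, there is $\bar g$ with
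\begin{equation}\label{eq:tube}
\int_{\{\rho<8r\}}(g-\bar g)^2e^{-V}\le CL^2\mathcal D .
\end{equation}

\paragraph{Outside the valley.}
Let $\nu$ have density $\exp(-16r^2-\frac12(|z|-2R)_+^2)$. This density is at most $e^{-V}$ everywhere, and equals $e^{-V}$ on $\{\rho\ge8r\}$. On $\mathcal T=\{\rho<r\}$ it is at most $e^{-15r^2}e^{-V}$.

After normalization $\nu$ is log-concave. Integration by parts gives $\E|z|(|z|-2R)_+=2n\le R^2$, so $\E|z|^2\le CR^2$. A log-concave law has spectral gap at least $c/\E|z|^2$ \citep{bobkov}. Hence $\int(g-g_\nu)^2d\nu\le CR^2\mathcal D$, where $g_\nu$ is the mean of $g$ under $\nu$.

Put $\Theta=\nu(\R^{2n})/\nu(\mathcal T)$. Averaging $(\bar g-g_\nu)^2\le2(g-\bar g)^2+2(g-g_\nu)^2$ over $\mathcal T$, and using \eqref{eq:tube}, gives
\begin{equation}\label{eq:out}
\int(g-\bar g)^2d\nu\le3\Theta\int(g-g_\nu)^2d\nu+2\Theta\int_{\mathcal T}(g-\bar g)^2d\nu\le C\Theta\big(R^2+e^{-15r^2}L^2\big)\mathcal D .
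\end{equation}
It remains to bound $\Theta$. Let $\mathrm v_k$ be the volume of the unit ball of $\R^k$, and let $Y\ge0$ satisfy $\PP(Y>t)=e^{-t^2/2}$. Then $\E Y^{2n}=2^nn!\le R^{2n}$, so
\begin{equation}\label{eq:vol}
\int e^{-(|z|-2R)_+^2/2}\,dz=\mathrm v_{2n}\,\E(2R+Y)^{2n}\le\mathrm v_{2n}(3R)^{2n}.
\end{equation}
The volume of $\mathcal T$ is at least $\pi L\,\mathrm v_{2n-1}r^{2n-1}$, and $\mathrm v_{2n}\le2\mathrm v_{2n-1}$. Therefore
\[
\Theta\le(1200q)^{2n}/N=q^{9n/4}/N\le N^2 .
\]
Since $NR\le L$ and $N^2\le e^{15r^2}$, the right side of \eqref{eq:out} is at most $CL^2\mathcal D$. Adding \eqref{eq:tube} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:target}}

\paragraph{Parts (a) and (b).}
Let $\psi(x)=\sin\theta(x)$. The derivative of $\Sigma$ is diagonal with entries in $[0,2]$, and its second derivatives are at most $2\pi/(s\Delta)$. On the support of $\chi$ we thus have $|\nabla(\psi\circ\Sigma)|\le4/L$ and
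\[
\|\nabla^2(\psi\circ\Sigma)\|\le4\sup\|\nabla^2\psi\|+\frac{2\pi}{s\Delta}\sup\|\nabla\psi\|_\infty\le C+\frac{C}{s\Delta L\sqrt d}=C+\frac C{s\delta}.
\]
The first two derivatives of $\chi$ are bounded by $C/r$. Hence $|\nabla H|\le C$ and $\|\nabla^2H\|\le C/s$. So $\nabla U$ is Lipschitz with constant $s^2\cdot C/s\le1$.

Next, $|\nabla V(z)-z|\le CR$, so $|\nabla U_1(x)-x|\le CR$. This gives $\ip{\nabla U(x),x}\ge s^2|x|^2/2-CR^2$.

By Lemma~\ref{lem:gap} and tensorization, $\pi_0$ has spectral gap at least $1/(C_1L^2)$. Since $|H|\le1$, passing to $\pi_1$ loses at most a factor $e^2<9$. After scaling, the gap of $p^*$ is at least $s^2/(9C_1L^2)\ge\lambda$. This proves (a).

On $s\Delta\Z^d$ the derivative of $\Sigma$ vanishes, so $\nabla H=-\delta\psi\nabla\chi$ there. This proves (b).

\paragraph{Part (c).}
Compare the set $\{\rho>r/2\}$ with the ball of radius $r/4$ around $\Gamma(0)$ in $\R^{2n}$. By \eqref{eq:vol}, for large $C_0$,
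\[
\pi_0(\rho>r/2)\le e^{-r^2/8+r^2/32}\,(12R/r)^{2n}\le e^{-15d}.
\]
Under $\pi_0$, the angle is uniform given any value of $\rho$ below $10r$. Hence $\pi_0(\varphi^2)\ge0.49$. Also $|H+\delta\varphi|\le2\delta/L$, and $\varphi$ has a symmetric law under $\pi_0$. So
\[
\pi_0(\varphi e^{-H})\ge\pi_0(\varphi\sinh\delta\varphi)-C\delta/L\ge\delta/3 .
\]
Since $\pi_0(e^{-H})\le e$, we get $\pi_1(\varphi)\ge\delta/9$.

If $\rho(x)\le r/2$ and $|x-x'|\le r/2$, the segment from $x$ to $x'$ lies in $\{\rho\le r\}$, where $|\nabla\varphi|\le2/L$. Thus for all $x$ and $x'$,
\[
|\varphi(x)-\varphi(x')|\le\frac{2|x-x'|}L+\frac{8|x-x'|^2}{r^2}+2\cdot\mathbf 1\{\rho(x)>r/2\}.
\]
Integrate this against an optimal coupling of $x\sim\pi_1$ and $x'\sim\mu$, and write $W=\W(\mu,\pi_1)$. The last term contributes at most $2e^2e^{-15d}$, so $\delta/20\le2W/L+8W^2/r^2$. This implies (c). \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

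Let $G=B\,\E_kg_k$. By \eqref{eq:sgld} and \eqref{eq:zw}, each chain has the form
\[
y_{k+1}=y_k-h_1G+\zeta,\qquad w_{k+1}=(1-p)w_k-h_2G+\zeta',
\]
where $h/2\le h_1\le h$, $0\le h_2\le h$, and $\zeta,\zeta'$ are conditionally centered. Each of $\zeta$ and $\zeta'$ is a sum of successive conditionally centered terms of three kinds:
\begin{itemize}
\item the fluctuation of $g_k$, which contributes a vector of norm at most $2h$, by \eqref{eq:err};
\item Gaussian noise with covariance at most $ChI$;
\item for low-precision accumulators, the image under $B$ of rounding errors with independent coordinates, bounded by $2s\Delta$ for $x$ and by $2s\Delta/\gamma$ for $v/\gamma$.
\end{itemize}
The hypotheses of Theorem~\ref{thm:low} make the last two bounds at most $2\sqrt h$. By Hoeffding's lemma, $\E_ke^{\ip{a,\zeta}}\le e^{Ch|a|^2}$ for all $a$. Averaging over a Gaussian $a$ gives $\E_ke^{t|\zeta|^2}\le e^{Cthd}$ for $0\le t\le c$. The same bounds hold for $\zeta'$.

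Put $b=|\nabla V(y_k)|$. By \eqref{eq:err}, $|G-\nabla V(y_k)|\le C|w_k|+1$. Since $\nabla V$ is $C$-Lipschitz,
\begin{align*}
\Psi^{(\alpha)}_{k+1}-\Psi^{(\alpha)}_k\le{}&-\tfrac h2b^2+hb\,(C|w_k|+1)+Ch^2|G|^2+2\alpha h|w_k||G|-\alpha p|w_k|^2\\
&+\ip{\nabla V(y_k),\zeta}+2\alpha(1-p)\ip{w_k,\zeta'}+C|\zeta|^2+C|\zeta'|^2 .
\end{align*}
Recall that $h\le\omega$ and $p\ge h/(2\omega)$. For small $\omega$, Young's inequality bounds the first line by $Ch-\frac h4(b^2+\alpha|w_k|^2)$. By H\"older's inequality, the exponential of $\beta$ times the second line has conditional mean at most
\[
\exp\{C\beta^2h(b^2+|w_k|^2)+C\beta hd\}.
\]
A small absolute $\beta$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:occ}}

\paragraph{The moment bound and part (a).}
Let $Y_k=\exp\{\beta(\Psi_k^{(300)}-17r^2)\}$. Since $r^2\ge8C_2d$, Lemma~\ref{lem:drift} and \eqref{eq:PL} give $\E_kY_{k+1}\le Y_k^{1-h/8}$. By Jensen's inequality and induction, $\E Y_k\le\max\{1,Y_0\}$. From a good state, Jensen's inequality then gives $\E\Psi_k^{(300)}\le18r^2$. From the origin we have $Y_0\le1$, and Markov's inequality gives (a), because $\beta r^2\ge15d$.

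\paragraph{Part (b).}
Write $\Psi_k=\Psi_k^{(1)}$ and $Z_k=\exp\{\beta(\Psi_k-r^2/8)\}$. On $\{\Psi_k\le8r^2\}$, Lemma~\ref{lem:drift} and \eqref{eq:PL} give
\begin{equation}\label{eq:Z}
\E_kZ_{k+1}-Z_k\le Z_k\big(e^{\beta h(C_2d-\Psi_k/8)}-1\big)\le he^{-15d}.
\end{equation}
For the last step, note that the middle expression is nonpositive if $\Psi_k\ge8C_2d$. Otherwise it is at most $h\exp\{\beta(9C_2d-r^2/8)\}$, and $C_0$ is large. Now stop the process when $Z_k$ first reaches $1$. Since $Z_0\le e^{-15d}$, summing \eqref{eq:Z} and applying Markov's inequality gives (b).

\paragraph{Part (c).}
Let $A_k'=\{r^2/8\le\Psi_k\le8r^2\}$. Let $\Phi_k$ be $\log(1+Z_k)$, capped at the value it takes when $\Psi_k=8r^2$. Then $0\le\Phi_k\le Cr^2$.

If $\Psi_k>8r^2$, then $\Phi_{k+1}\le\Phi_k$. Otherwise concavity gives $\E_k\Phi_{k+1}-\Phi_k\le(\E_kZ_{k+1}-Z_k)/(1+Z_k)$. On $A_k'$ we have $Z_k\ge1$, so by \eqref{eq:Z} this is at most $-\frac12(1-e^{-chr^2})$. In all cases,
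\[
\E_k\Phi_{k+1}-\Phi_k\le he^{-15d}-\frac{c\,hr^2}{1+hr^2}\,\mathbf 1_{A_k'} .
\]
Summing over any $J$ consecutive steps gives $h\sum_i\PP(A_i')\le C(1+hr^2)\le C\omega r^2$, for large $d$.

In a good state $|w_k|\le r/4$. If $A_k$ also holds, then $r/2\le\rho(y_k)\le5r/2$, and so $A_k'$ holds. By (a), $\PP(A_i)\le\PP(A_i')+e^{-15d}$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:turn}}

We rotate a trajectory slowly through the angle $\pi$ and bound the relative entropy that this costs. The components in $\ker B$ evolve independently of $(z_k,w_k)$ and are fixed by $\mathsf T$, so we ignore them.

Write $\|\cdot\|_2$ for the root mean square of a random vector. By Lemma~\ref{lem:occ} and $|y|\le2R+\sqrt{2V(y)}$, the norms $\|z_k\|_2$, $\|w_k\|_2$ and $\|\nabla V(z_k)\|_2$ are at most $CR$.

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,\frac13]$ and $\pi$ on $[\frac23,\infty)$. Let $\mathsf O_k=O_{\vartheta(k/J)}$ and $D_k=\mathsf O_{k+1}-\mathsf O_k$. Then
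\[
D_0=D_J=0,\qquad\|D_k\|\le CN/J,\qquad\|D_{k+1}-D_k\|\le CN^2/J^2 .
\]
For SGHMC put $z_{-1}=z_0$ and define the rotated trajectory by
\[
\tilde z_k=\mathsf O_kz_k,\qquad\tilde w_k=\mathsf O_kw_k+t_k,\qquad t_k=D_kz_{k-1}/p .
\]
It starts at the same state as the original trajectory and generates the same filtration. At step $J$ it is the image of $(z_J,w_J)$ under $\mathsf T$.

Let $(\hat z,\hat w)=\E_k(z_{k+1},w_{k+1})$. Given the past, $(\tilde z_{k+1},\tilde w_{k+1})$ is Gaussian with mean $(\mathsf O_{k+1}\hat z,\ \mathsf O_{k+1}\hat w+t_{k+1})$. Its covariance is that of a reference step, because $t_{k+1}$ is known at step $k$ and the noise is rotation invariant. Since $\nabla V(\mathsf O_kz)=\mathsf O_k\nabla V(z)$, a reference step from $(\tilde z_k,\tilde w_k)$ has mean $(\mathsf O_k\hat z+pt_k,\ \mathsf O_k\hat w+(1-p)t_k)$. The two means differ by
\[
X_k=D_k(\hat z-z_{k-1}),\qquad
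X_k'=D_k(\hat w+z_{k-1})+\frac{D_{k+1}(z_k-z_{k-1})+(D_{k+1}-D_k)z_{k-1}}p .
\]
By \eqref{eq:zw} and \eqref{eq:cov}, $\|z_k-z_{k-1}\|_2$ and $\|\hat z-z_k\|_2$ are at most $C\tau R$. Moreover $p\ge\tau/2$ and $Jp\ge Jh\ge N$. Therefore
\[
\|X_k/\tau\|_2+\|X_k'\|_2\le CNR/J .
\]
For SGLD take $\tilde z_k=\mathsf O_kz_k$. The means then differ by $D_k\hat z$, which obeys the same bound.

By \eqref{eq:cov} and the chain rule, the relative entropy of the rotated trajectory with respect to the original one is at most
\[
J\cdot\frac{C(NR/J)^2}h\le\frac{CL^2}{Jh}\le\frac C{C_3}\le\frac12 .
\]
Pinsker's inequality, applied to the endpoints, completes the proof. \qed

\end{document}
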